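\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mlow}{m_3^{\mathrm{low}}}

\title{A short proof of the complexity bound for the QQR method on
quartically-regularised cubic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Third-order tensor methods obtain their steps by approximately minimizing a
possibly nonconvex cubic polynomial with quartic regularization, $m_3$. Cartis
and Zhu designed the Quadratic Quartic Regularisation (QQR) method for this
task. Their main theorem states that QQR reaches a gradient norm of at most
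$\epsilon$ within $\mathcal{O}(\epsilon^{-3/2})$ evaluations. We prove this
theorem in about a page, by showing that every iteration reduces
$\|\nabla m_3\|+c\,\epsilon^{-1/2}m_3$ by at least $\epsilon/2$, for an explicit
constant $c$. This also accounts for the iterations that only contract the
gradient, which the original argument leaves uncounted. A few more lines
recover the reductions of order $\epsilon$, $\epsilon^{4/3}$ and
$\epsilon^{3/2}$ that accompany the theorem for locally nonconvex, strictly
convex and nearly convex iterations.
\end{abstract}

\section{Introduction and Problem Set-up}

Consider the problem
\[
  \min_{x\in\R^n} f(x),
\]
for a smooth, possibly nonconvex function $f$ that is bounded below. The
adaptive regularization method AR$p$ \cite{birgin} replaces $f$, at each
iterate, by its Taylor polynomial of degree $p$ plus a multiple of the $(p+1)$st
power of the step length. If the $p$th derivative of $f$ is Lipschitz
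continuous, it finds an $\epsilon$-stationary point in
$\mathcal{O}(\epsilon^{-(p+1)/p})$ evaluations. This count leaves out the work
spent on the polynomial sub-problems. We are concerned with that work for $p=3$,
when the sub-problem solver is the QQR method of Cartis and Zhu
\cite{CZ}.\footnote{Theorem numbers in \cite{CZ}, and our comments on its
proofs, refer to the arXiv version revised on December 10, 2024. Throughout,
$\|\cdot\|$ is the Euclidean norm.}

\subsection{The Quartically-regularised Cubic Polynomial $m_3$}

The AR$3$ sub-problem is to approximately minimize
\[
 m_3(s)=f_0+g^Ts+\frac12 s^THs+\frac16T[s]^3+\frac{\sigma}{4}\|s\|^4,
\]
where $\sigma>0$ and both the matrix $H$ and the tensor $T$ are symmetric. QQR
produces iterates $s^{(0)}=0,s^{(1)},\dots$. We write $f_i$, $g_i$, $H_i$, $T_i$
for the value and the first three derivatives of $m_3$ at $s^{(i)}$, and we seek
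an iterate with $\|g_i\|\le\epsilon$. A translation does not change the leading
term of a polynomial, so for all $s\in\R^n$,
\begin{equation}\label{taylor}
 m_3(s^{(i)}+s)=f_i+g_i^Ts+\frac12s^TH_is+\frac16T_i[s]^3+\frac\sigma4\|s\|^4 .
\end{equation}
Since $m_3$ is coercive, it has a finite lower bound $\mlow$, and the level set
$\mathcal{L}:=\{x:m_3(x)\le f_0\}$ is compact. Fix any $L_H,L_g>0$ such that
\begin{equation}\label{constants}
 \big\|\nabla^3m_3(x)[s]^2\big\|\le L_H\|s\|^2
 \quad\text{and}\quad
 \nabla^2m_3(x)\preceq L_gI_n
 \qquad\text{for all }x\in\mathcal{L},\ s\in\R^n .
\end{equation}

\textbf{This paper has two contributions.}
\begin{itemize}\itemsep0em
\item We give a short, self-contained proof of the
$\mathcal{O}(\epsilon^{-3/2})$ bound for QQR \cite[Theorem 2.9]{CZ}, with
explicit constants and for the whole range of parameters analysed there
(Theorem \ref{thm main}). Two short lemmas and a telescoping sum take the place
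of Theorem 2.6, Lemma 2.7 and Theorems 2.8 and 2.10--2.12 of \cite{CZ}.
\item From the same estimates we deduce the three per-iteration bounds that
\cite{CZ} states together with that theorem (Theorem \ref{thm cases}).
\end{itemize}

\subsection{Related Work on Regularised Newton Models}

QQR extends to nonconvex $m_3$ a method of Nesterov for convex quartic
polynomials \cite{nesterov}; a related solver with an extra cubic term is given
in \cite{CQR}. The analysis in \cite{CZ} is modelled on that of cubic
regularization \cite{NP}. It shows that the steps are accepted, and then that
each iteration either reduces $m_3$ sufficiently or contracts the gradient.
Nonconvex iterations receive a separate treatment in both parts, by means of
eigenvector-based trial steps. Two points in this analysis are incomplete.
First, the contracting iterations are not counted, although the gradient may
grow between them. Second, the proof of \cite[Theorem 2.11]{CZ} bounds
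$\|H_is\|$ above by $\lambda_c\|s\|$ when $H_i\succeq\lambda_cI_n$, whereas the
reverse inequality holds. The proof below resolves both points.

The alternative between objective decrease and gradient contraction is familiar
from Newton methods regularised by the square root of the gradient norm
\cite{mishchenko,GJT} and from the trust-region method of \cite{UTR}. For
nonconvex problems, counting the two kinds of iteration separately costs a
logarithmic factor in \cite{GJT}. Zhou et al.\ \cite{zhou} remove this factor
for their method, using a monotone regularizer and a partition of the run into
stretches of nonincreasing gradient norm. Quadratic models with
higher-than-cubic regularization are analysed by Cartis, Gould and Toint
\cite{universal} and by Marumo and Takeda \cite[Section 3]{MT}. The latter
argument is the closest to ours, in that it sums a one-step gradient estimate
and controls the sum by the total objective decrease. It is stated for models
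with the unmodified Hessian, and so does not cover QQR. Potentials that combine
the objective with a gradient-related term are also known from other settings;
see \cite{DW} for first-order methods and \cite{compressed} for a regularised
Newton method.

\subsection{Motivation for the Proof}

\textbf{A single measure of progress.} Because QQR modifies the Hessian, a step
may reduce the gradient norm while hardly changing $m_3$. The gradient norm may
also increase, but we shall see that it can do so only by
$\mathcal{O}(\epsilon^{-1/2})$ times the decrease in $m_3$. This suggests
following a weighted sum of the two quantities.

\textbf{Optimality conditions.} All that we need to know about a step is the
following standard fact \cite[Theorem 8.2.8]{book}. For completeness we include
the classical trust-region argument for it \cite{sorensen}.

\begin{theorem}\label{thm opt}
Let $g\ne0$, let $B$ be symmetric and let $\kappa>0$. If $s$ is a global
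minimizer of $M(u)=g^Tu+\frac12u^TBu+\frac\kappa4\|u\|^4$, then
$A:=B+\kappa\|s\|^2I_n$ satisfies $As=-g$ and $A\succeq0$.
\end{theorem}

\begin{proof}
The equation is $\nabla M(s)=0$, and it forces $s\ne0$. For a unit vector $v$,
the reflection $u=s-2(v^Ts)v$ has the same norm as $s$, so
$0\le M(u)-M(s)=\frac12(u-s)^TA(u-s)=2(v^Ts)^2\,v^TAv$. Hence $v^TAv\ge0$
whenever $v^Ts\neq0$, and by continuity for every $v$.
\end{proof}

Section \ref{sec qqr} states the method and contains the complete complexity
proof. Section \ref{sec parameters} checks that our parameter ranges include
those of \cite{CZ} and shows where the bounds cannot be extended. Section
\ref{sec conclusion} concludes.

\section{The QQR Method and Its Analysis}
\label{sec qqr}

QQR chooses its model according to the smallest eigenvalue of $H_i$. We express
the three choices through one number $\theta_i$, so that the condition on the
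quartic weight is the same in every case.

\begin{tcolorbox}[breakable, enhanced, title=Algorithm 1: The QQR method of Cartis and Zhu]
\textbf{Initialization.} Given $\epsilon\in(0,1]$,
$\lambda_c\in[\epsilon^{1/2},1]$ and $\eta\in(0,\frac13)$, set $s^{(0)}=0$. The
default threshold is $\lambda_c=\epsilon^{1/3}$. For $i=0,1,\dots$, while
$\|g_i\|>\epsilon$, do the following.

\medskip
\textbf{Step 1: Model.} Choose $\theta_i$ and $B_i$ as follows.
\begin{itemize}\itemsep0em
\item \emph{Case 1, locally strictly convex}
($\lambda_{\min}[H_i]\ge\lambda_c$):\\
$\theta_i\in[\epsilon^{1/2},\|g_i\|^{1/2}]$ and $B_i=\alpha_iH_i$ with
$\alpha_i=1+\theta_i/\lambda_c$.
\item \emph{Case 2, locally nearly convex}
($|\lambda_{\min}[H_i]|<\lambda_c$):\\
$\theta_i\in[\epsilon^{1/2},\|g_i\|^{1/2}]$ and $B_i=H_i+\theta_iI_n$.
\item \emph{Case 3, locally nonconvex} ($\lambda_{\min}[H_i]\le-\lambda_c$):\\
$\theta_i=\lambda_c/18$ and $B_i=\alpha_iH_i$ with $\alpha_i\in[\frac23,1]$.
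\end{itemize}
With $K$ a constant independent of $i$, $\epsilon$ and $\lambda_c$, choose
$\kappa_i$ such that
\begin{equation}\label{kappa}
 \sigma+\frac{L_H^2}{18\,\theta_i}\le\kappa_i\le\frac{K}{\theta_i}.
\end{equation}

\textbf{Step 2: Trial step.} Find a global minimizer $s_+^{(i)}$ of
\[
 M_i(s):=f_i+g_i^Ts+\frac12s^TB_is+\frac{\kappa_i}{4}\|s\|^4 .
\]

\textbf{Step 3: Ratio test.} If
$f_i-m_3(s^{(i)}+s_+^{(i)})\ge\eta\,[f_i-M_i(s_+^{(i)})]$, set
$s^{(i+1)}=s^{(i)}+s_+^{(i)}$. Otherwise set $s^{(i+1)}=s^{(i)}$.
\end{tcolorbox}

The upper bound in \eqref{kappa} is implicit in \cite{CZ}, whose complexity
proofs set the regularization parameter to a fixed multiple of its threshold.
Section \ref{sec parameters} gives the corresponding value of $K$, and shows
that without an upper bound the method need not terminate.

When analysing one iteration we drop the index from $\alpha_i$, $\theta_i$,
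$\kappa_i$ and $B_i$, and write
\[
 s:=s_+^{(i)},\quad r:=\|s\|,\quad E:=B-H_i,\quad Q:=-g_i^Ts,\quad
 D:=f_i-m_3(s^{(i)}+s).
\]
Theorem \ref{thm opt} gives $r>0$ and
\begin{equation}\label{opt}
 Bs+\kappa r^2s=-g_i,\qquad B+\kappa r^2I_n\succeq0,\qquad
 Q=s^TBs+\kappa r^4\ge0 .
\end{equation}
Note that $E=(1-1/\alpha)B$ in Cases 1 and 3, and that
$-\frac12\le1-1/\alpha\le0$ in Case 3.

\subsection{Bound for the Decrease in $m_3$}

As in \cite{CZ}, we absorb the cubic term into a quadratic and a quartic term.
We choose the weights so that a multiple of $\theta r^2$ is left over.

\begin{lemma}\label{lem decrease}
Every trial step is accepted, every iterate lies in $\mathcal{L}$, and
\begin{equation}\label{decrease}
 D\ \ge\ \frac14Q+\frac1{12}\kappa r^4+\frac16\theta r^2 .
\end{equation}
\end{lemma}

\begin{proof}
Assume inductively that $s^{(i)}\in\mathcal{L}$. By \eqref{opt}, the predicted
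decrease is $f_i-M_i(s)=\frac12Q+\frac14\kappa r^4$. Comparing $M_i$ with
\eqref{taylor} then gives
\[
 D=\frac12Q+\frac14\kappa r^4+\frac12s^TEs+\frac14(\kappa-\sigma)r^4
   -\frac16T_i[s]^3 .
\]
Since $\theta(\kappa-\sigma)\ge L_H^2/18$, the arithmetic--geometric mean
inequality yields
$\frac16T_i[s]^3\le\frac16L_Hr^3\le\frac13\theta r^2+\frac38(\kappa-\sigma)r^4$.
Therefore
\[
 D\ge\frac12Q+\frac18\kappa r^4+\frac12s^TEs-\frac13\theta r^2 .
\]
In Cases 1 and 2 we have $E\succeq\theta I_n$, and \eqref{decrease} follows. In
Case 3, \eqref{opt} gives
\begin{equation}\label{case3}
 s^TEs\ge(1-1/\alpha)Q\ge-\frac12Q,\qquad
 \kappa r^2\ge-\lambda_{\min}[B]\ge\frac23\lambda_c=12\theta .
\end{equation}
Thus $\frac18\kappa r^4\ge\frac1{12}\kappa r^4+\frac12\theta r^2$, and
\eqref{decrease} follows again. Finally, \eqref{decrease} implies
$D\ge\frac13[f_i-M_i(s)]>0$, so the step is accepted and
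$s^{(i+1)}\in\mathcal{L}$.
\end{proof}

\subsection{Bound for the Gradient Norm}

\begin{lemma}\label{lem gradient}
Let $C:=3(L_H+1)+17\sqrt K$. Every iteration satisfies
\begin{equation}\label{potential}
 \|g_{i+1}\|\ \le\ \|g_i\|-\frac\epsilon2+18C\epsilon^{-1/2}(f_i-f_{i+1}).
\end{equation}
\end{lemma}

\begin{proof}
Differentiating \eqref{taylor} and eliminating $g_i$ by \eqref{opt} gives
$g_{i+1}=-Es+\frac12T_i[s]^2-(\kappa-\sigma)r^2s$. Hence
\begin{equation}\label{residual}
 \|g_{i+1}\|\le\|Es\|+\frac{L_H}{2}r^2+\kappa r^3 .
\end{equation}
In Case 2, $\|Es\|=\theta r\le\frac12\|g_i\|+\frac12r^2$. In Cases 1 and 3,
\eqref{opt} gives $\|Es\|\le|1-1/\alpha|\,\|g_i\|+\kappa r^3$. The first term on
the right is at most $\frac12\|g_i\|$ in Case 3. In Case 1 it equals
$\|g_i\|-\|g_i\|/\alpha$, where
$\alpha\le1+(\|g_i\|/\epsilon)^{1/2}\le2\|g_i\|/\epsilon$. As
$\|g_i\|>\epsilon$, all three cases give
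\[
 \|g_{i+1}\|\le\|g_i\|-\frac\epsilon2+\frac{L_H+1}{2}r^2+2\kappa r^3 .
\]
By \eqref{decrease}, $r^2\le6D/\theta$ and $\kappa r^4\le12D$. Multiplying these
two inequalities and $\kappa\le K/\theta$, we obtain
$(\kappa r^3)^2\le72KD^2/\theta^2$. Since $2\sqrt{72}<17$,
\begin{equation}\label{remainder}
 \frac{L_H+1}{2}r^2+2\kappa r^3\le\frac{CD}{\theta}.
\end{equation}
This proves \eqref{potential}, because $\theta\ge\epsilon^{1/2}/18$ and
$D=f_i-f_{i+1}$.
\end{proof}

\subsection{Complexity of QQR}

Lemma \ref{lem gradient} says that $\|g_i\|+18C\epsilon^{-1/2}f_i$ falls by at
least $\epsilon/2$ per iteration. The main theorem of \cite{CZ} follows at once.

\begin{theorem}\label{thm main}
For every $\epsilon\in(0,1]$, Algorithm 1 produces an iterate with
$\|g_i\|\le\epsilon$ after at most
\[
 \frac{36C\,(f_0-\mlow)}{\epsilon^{3/2}}+\frac{2\|g_0\|}{\epsilon}
 =\mathcal{O}(\epsilon^{-3/2})
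\]
iterations, each of which evaluates $m_3$ and its first two derivatives once.
\end{theorem}

\begin{proof}
If iterations $0,\dots,N-1$ are performed, summing \eqref{potential} gives
\[
 0\le\|g_N\|\le\|g_0\|-\frac{N\epsilon}{2}+18C\epsilon^{-1/2}(f_0-\mlow).
 \qedhere
\]
\end{proof}

\begin{remark}
If any iteration is performed, then $g_0\ne0$ and so $f_0>\mlow$. Since
$\epsilon\le1$, the bound then implies the form stated in \cite{CZ}, namely
$\hat c\,(f_0-\mlow)\epsilon^{-3/2}$, with the $\epsilon$-independent constant
$\hat c=36C+2\|g_0\|/(f_0-\mlow)$.
\end{remark}

\subsection{Improvement per Iteration in the Three Cases}

The bounds of this subsection are not needed for Theorem \ref{thm main}. We
prove them because they are the basis of the comparison with cubic
regularization in \cite{CZ}.

\begin{tcolorbox}[breakable, enhanced, title={Summary for the default threshold $\lambda_c=\epsilon^{1/3}$}]
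\begin{enumerate}\itemsep0em
\item A \textbf{locally nonconvex} iteration reduces $m_3$ by at least a fixed
multiple of $\epsilon$.
\item A \textbf{locally strictly convex} iteration contracts the gradient, or
reduces $m_3$ by at least a fixed multiple of $\epsilon^{4/3}$.
\item A \textbf{locally nearly convex} iteration contracts the gradient, or
reduces $m_3$ by at least a fixed multiple of $\epsilon^{3/2}$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm cases}
Fix $\rho\in(0,1)$, and let $z_\rho>0$ be the point at which the increasing
function $\psi(z):=(L_gz)^{1/4}+\frac12L_Hz+Kz^{3/2}$ equals $\rho$.
\begin{enumerate}\itemsep0em
\item In Case 3, $f_i-f_{i+1}\ge\lambda_c^3/(486K)$.
\item In Case 1, either $\|g_{i+1}\|\le\rho\|g_i\|$ or
$f_i-f_{i+1}\ge\frac14z_\rho\,\lambda_c\min\{\epsilon,\lambda_c^3\}$.
\item In Case 2, either $\|g_{i+1}\|\le\rho\|g_i\|$ or
$f_i-f_{i+1}\ge\frac{\rho}{2C}\,\epsilon^{1/2}\|g_{i+1}\|
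 \ge\frac{\rho^2}{2C}\,\epsilon^{3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Result 1.} By \eqref{decrease}, \eqref{case3} and \eqref{kappa},
$D\ge(\kappa r^2)^2/(12\kappa)\ge12\theta^3/K=\lambda_c^3/(486K)$.

\textbf{Result 2.} Here $\lambda_cI_n\preceq H_i\preceq L_gI_n$ and $\alpha>1$.
So \eqref{opt} gives $\|H_is\|\le\|g_i\|$ and $\lambda_cr^2\le s^TH_is\le Q$,
and also $\|H_is\|^2\le L_g\,s^TH_is\le L_gQ$. Define $z$ by
$Q=z\lambda_c\min\{\epsilon,\lambda_c^3\}$. Then $r^2\le z\epsilon$ and
\[
 \|Es\|^4=\frac{\theta^4}{\lambda_c^4}\,\|H_is\|^4
 \le\frac{\|g_i\|^2}{\lambda_c^4}\cdot\|g_i\|^2\cdot L_gQ\le L_gz\,\|g_i\|^4 .
\]
Since $\kappa\le K\epsilon^{-1/2}$ and $\epsilon<\|g_i\|$, inequality
\eqref{residual} becomes $\|g_{i+1}\|\le\psi(z)\|g_i\|$. Either $z\le z_\rho$
and the gradient contracts, or $z>z_\rho$ and the claim follows from $D\ge Q/4$.

\textbf{Result 3.} Suppose that $\|g_{i+1}\|>\rho\|g_i\|$. Then
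$\|Es\|=\theta r\le\frac\rho2\theta^2+\frac1{2\rho}r^2
 \le\frac12\|g_{i+1}\|+\frac1{2\rho}r^2$.
By \eqref{residual} and \eqref{remainder},
$\frac12\|g_{i+1}\|\le CD/(\rho\theta)$. It remains to use
$\theta\ge\epsilon^{1/2}$ and $\|g_{i+1}\|>\rho\epsilon$.
\end{proof}

\begin{remark}[Other thresholds]
Let $\lambda_c=\epsilon^\omega$ with $\omega\in[0,\frac12]$. Result 1 contains
the bound of \cite[Theorem 2.10]{CZ}, because
$\epsilon\lambda_c^{3/2}\le\lambda_c^3$. When $\|g_{i+1}\|>\epsilon$, Result 3
improves the order $\epsilon^{2/3}\|g_{i+1}\|^{5/6}$ that
\cite[Theorem 2.12]{CZ} gives for nearly convex iterations. Result 2 gives the
order $\lambda_c\epsilon$ of \cite[Theorem 2.11]{CZ} for $\omega\le\frac13$. For
$\omega>\frac13$ we do not obtain that order, and Example \ref{example} shows
that it is false. Theorem \ref{thm main} holds for all $\omega\in[0,\frac12]$
regardless.
\end{remark}

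\section{Constants and Parameter Choices}
\label{sec parameters}

\subsection{The Parameters of Cartis and Zhu}

\textbf{The constant $L_H$.} Assume $g\neq0$, as otherwise no iteration is
performed. Let $\Lambda_0=\max_{\|u\|=1}T[u]^3$ and
$\lambda_0=\max\{0,-\lambda_{\min}[H]\}$, and let $r_c>0$ be the zero of the
increasing function
\[
 \phi(t)=\frac\sigma4-\frac{\|g\|}{t^3}-\frac{\lambda_0}{2t^2}
 -\frac{\Lambda_0}{6t}.
\]
The value used in \cite{CZ} is $L_H=\Lambda_0+6\sigma r_c$. To see that it is
admissible in \eqref{constants}, note that
$m_3(x)-f_0\ge\|x\|^4\phi(\|x\|)$ for $x\ne0$, so $\|x\|\le r_c$ on
$\mathcal{L}$. For $x\in\mathcal{L}$ and a unit vector $u$, this gives
$|\nabla^3m_3(x)[u]^3|=|T[u]^3+6\sigma x^Tu|\le L_H$. Now apply Banach's theorem
\cite{banach}: for a symmetric trilinear form $S$ on a Euclidean space, the
maxima of $|S[u,v,w]|$ and of $|S[u]^3|$ over unit vectors coincide.

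\textbf{The models.} In the notation of \cite{CZ},
$B_i=\alpha_1^+(H_i+\tilde pI_n)$ and $\kappa_i=\sigma\alpha_2^+$.
\begin{itemize}\itemsep0em
\item In Case 1, $\alpha_1^+=1+a$ and $\tilde p=0$, and we put
$\theta_i=a\lambda_c$. In Case 2, $\alpha_1^+=1$, and we put
$\theta_i=\tilde p$. The range $\epsilon^{1/2}\le\theta_i\le\|g_i\|^{1/2}$ is
the one required in \cite[Theorems 2.11 and 2.12]{CZ}. In both cases
$\alpha_2^+=1+d$ with $d>L_H^2/(18\sigma\theta_i)$, which gives the lower bound
in \eqref{kappa}.
\item In Case 3, $\tilde p=0$ and $\alpha_1^+$ lies in a subinterval of
$[\frac{2}{3(1-\eta)},1]\subset[\frac23,1]$ that depends on
$\lambda_{\max}[H_i]$. Also, $\alpha_2^+=\eta^{-1}(1+d)$ with
$d>L_H^2/(3\sigma\lambda_c)$.\footnote{The statement of \cite[Theorem 2.8]{CZ}
prints $\eta(1+d)$. Its proof and the proof of \cite[Theorem 2.10]{CZ} both use
$\eta^{-1}(1+d)$, which we follow.} As $\eta<\frac13$, we get
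$\kappa_i>\sigma+L_H^2/\lambda_c=\sigma+L_H^2/(18\theta_i)$.
\end{itemize}
Lemma \ref{lem decrease} uses only the lower bound in \eqref{kappa}, so these
choices keep the iterates in $\mathcal{L}$. If $d$ is at most $\Gamma$ times its
threshold, for any fixed $\Gamma>1$, then the upper bound in \eqref{kappa} holds
in all three cases with
\[
 K=\sigma\max_{x\in\mathcal{L}}\|\nabla m_3(x)\|^{1/2}
   +\frac{\sigma+\Gamma L_H^2}{\eta}.
\]

\subsection{Limits of the Bounds}

\begin{remark}[An upper bound on $\kappa_i$ is necessary]
By \eqref{opt}, $\kappa r^3\le\|g_i\|+\|B\|r$, so $r\to0$ as $\kappa\to\infty$.
Suppose that $\|g_0\|>\epsilon$, and choose $\delta>0$ such that
$\|\nabla m_3(x)\|>\epsilon$ for $\|x\|\le\delta$. If $\kappa_i$ were
unrestricted, it could be chosen so large that
$\|s_+^{(i)}\|\le2^{-i-1}\delta$ for every $i$, and the method would never stop.
\end{remark}

\begin{example}\label{example}
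Let $n=1$ and $m_3(s)=\frac12y^2+\frac14y^4$, where $y=1-s$. For $y>0$ the
gradient norm is $y+y^3$ and the Hessian is $1+3y^2\ge\lambda_c$, so Case 1
applies. Run Algorithm 1 with $\theta_i=\|g_i\|^{1/2}$. By \eqref{opt}, each
step decreases $y$ by $r\le\|g_i\|/(\alpha H_i)\le y/\alpha$. Hence $y$ stays
positive and $\|g_{i+1}\|\ge(1-1/\alpha)^3\|g_i\|$.

Given $\rho\in(0,1)$, fix $b>1$ with $(1-1/b)^3>\rho$ and $\rho b^2\ge1$. Let
$\lambda_c=\epsilon^\omega$ with $\omega\in[\frac13,\frac12]$, and let
$\epsilon$ be so small that $b^2\lambda_c^2\le2=\|g_0\|$. The method terminates
and $b^2\lambda_c^2>\epsilon$, so there is a last iteration $i$ with
$\|g_i\|\ge b^2\lambda_c^2$. There $\alpha>b$, and so
\[
 \epsilon\le\rho b^2\lambda_c^2\le\rho\|g_i\|<\|g_{i+1}\|<b^2\lambda_c^2 .
\]
This iteration neither ends the run nor contracts the gradient by the factor
$\rho$. However, as $\epsilon\to0$,
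\[
 f_i-f_{i+1}\le f_i\le\tfrac12\|g_i\|^2=\mathcal{O}(\lambda_c^4),
 \qquad r\le\|g_i\|=\mathcal{O}(\lambda_c^2).
\]
The order in Result 2 of Theorem \ref{thm cases} is therefore sharp for these
$\omega$, and it is smaller than $\lambda_c\epsilon$ when $\omega>\frac13$.
Moreover, $r=o(\epsilon^{1/2})$ even for the default $\omega=\frac13$. So the
intermediate estimate $r\ge c\,\epsilon^{1/2}$, used for strictly convex
iterations in \cite[Theorems 2.11 and 2.12]{CZ}, does not hold over the stated
parameter range.
\end{example}

\section{Conclusions}
\label{sec conclusion}

The $\mathcal{O}(\epsilon^{-3/2})$ bound for QQR follows from one inequality for
the decrease in $m_3$ and one for the next gradient. Both hold in all three
curvature regimes, and together they show that a single quantity falls by
$\epsilon/2$ per iteration. The argument also shows that the model for nonconvex
iterations can be chosen without knowing the largest eigenvalue of $H_i$. Like
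the theorem of Cartis and Zhu, our result assumes exact model minimization and
parameters chosen with knowledge of $L_H$. We have not analysed the adaptive
implementations in \cite[Section 4]{CZ}.

\end{document}
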